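\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{cor*}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\begin{document}
\title{A Direct Stability Proof for a Greedy Link Scheduler with Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the greedy link scheduler GFS of Sridharan and Koksal for single hop wireless networks with finitely many fading states. Their main theorem states that GFS stabilizes the open stability region of the mean-rate static network, scaled by the Local Pooling Factor (LPF). We give a short proof of this theorem for i.i.d.\ arrivals with finite mean and a stationary ergodic channel, which may be correlated with the arrivals. One application of the pigeonhole principle replaces both the fluid limit and the theorem that transfers its stability back to the network. The only outside result used in the proof is the ergodic theorem.
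\end{abstract}

\section{Introduction}

Links in a wireless network interfere with one another, so a scheduler must decide in each time slot which of them may transmit. The Maxweight policy stabilizes the queues throughout the stability region \cite{Tass}, but for many interference models it has to solve an NP-hard problem in every slot \cite{Sharma}. Greedy Maximal Scheduling (GMS) avoids this cost by activating links in decreasing order of weight.

For static channels, the throughput of GMS is governed by the interference structure. Dimakis and Walrand \cite{DW} showed that GMS is throughput optimal under a condition called local pooling. Joo, Lin and Shroff \cite{JLS} introduced the Local Pooling Factor (LPF) and identified it with the fraction of the stability region that GMS guarantees in a general network.

For fading channels, Sridharan and Koksal \cite{SK} proposed the scheduler GFS, which runs GMS on a separate set of virtual queues in each channel state. They showed that GFS achieves the LPF fraction of the stability region of the static network whose link rates are the mean rates. Like the other proofs of LPF guarantees known to us, theirs passes to a fluid limit and then appeals to the stability theorem of Dai \cite{Dai}.

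In this paper, we prove their theorem directly on the sample paths of the queues, for i.i.d.\ arrivals with finite mean and a finite-state stationary ergodic channel. We look at a time when the largest weight peaks, and use the pigeonhole principle to find a gap among the weights at that time. If the peak is high, the links above the gap have had priority for a long time. Local pooling then shows that one of them was considerably higher at an earlier time, which is a contradiction. The resulting bound gives tightness of the queue lengths, and positive recurrence when the system is an irreducible Markov chain with integer queue lengths.

\section{System Model}

We use the model of \cite{SK}. The network $\mathcal{G}$ carries single hop traffic on a set $\mathcal{E}$ of $n$ links, and time is slotted. Interference is binary: certain pairs of links conflict, and two conflicting links cannot be active together. A \emph{schedule} is a conflict-free set of links. For nonempty $L\subseteq\mathcal{E}$, let $\mathcal{M}_L\subseteq\{0,1\}^L$ be the set of indicator vectors of the schedules that are maximal within $L$, and let $Co(\mathcal{M}_L)$ be its convex hull.

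The channel state $S(t)\in\{1,\ldots,J\}$ is a stationary ergodic process with $\Pr(S(t)=j)=\pi^j>0$. Link $l$ has rate $c_l^j\geq0$ in state $j$, and mean rate $\overline{c}_l=\sum_j\pi^jc_l^j>0$. Its arrivals $A_l(t)$ are i.i.d.\ over time with finite mean $\lambda_l$. We do not assume independence across links, or between the arrivals and the channel.

We call the network \emph{stable} if, for all initial queue lengths, the length $q(t)$ of each queue is tight, \emph{i.e.,}
\[
\lim_{x\to\infty}\ \sup_{t\geq0}\ \Pr(q(t)>x)=0.
\]
This definition needs no Markov structure. The Markovian forms of stability, which are the ones a fluid limit proof delivers, are derived in Section~\ref{sec:other}.

In related work, Li, Boyaci and Xia \cite{LBX} obtained larger stability regions for GMS with static channels, and Reddy, Sanghavi and Shakkottai \cite{RSS} defined a pooling factor for GMS with fading. Both papers use the fluid argument of \cite{DW}. Stahlbuhk, Shrader and Modiano \cite{SSM} analyzed a longest-queue-first policy on sample paths, in a different model, and obtained rate stability.

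\subsection{Comparison with the Fluid Limit Approach}

Local pooling shows that if a set of links has priority over an interval, then \emph{some} link in the set loses weight. That link need not be the heaviest one, and this is the difficulty in the theorem. The fluid argument resolves it by making the leading weights exactly equal, with equal derivatives. To do so it constructs subsequential limits, works at their points of differentiability, shows that the priority rule survives in the limit, and transfers stability back to the network. In \cite{SK}, the details of these steps are referred to other papers.

None of these steps is needed below. Lemma~\ref{lem:gap} shows that approximate equality of the leading weights is enough, if the length of the interval is chosen to match a gap below them. Finding an empty scale by the pigeonhole principle is a familiar device, but we have not seen it used for this purpose. The other ingredients are known, and we prove them in the form we need. Lemma~\ref{lem:pool} is the local pooling step of \cite{DW,JLS} and of \cite[Lemmas 1 and 2]{SK}, carried out on a finite interval. Lemma~\ref{lem:lln} looks backward in time in the manner of Loynes \cite{Loynes}. The comparison of real and virtual queues is \cite[Lemma 3]{SK}.

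\section{The Greedy Scheduler for Fading Channels (GFS)}

Under GFS, link $l$ has a real queue of length $q_l(t)$ and, for each state $j$, a virtual queue of length $q_l^j(t)$. The scheduler operates as follows.
\begin{itemize}
\item[(1)] Arrivals at link $l$ join the real queue. By independent random choices, they are also assigned to virtual queue $j$ with probability $\pi^jc_l^j/\overline{c}_l$. Thus $A_l(t)=\sum_jA_l^j(t)$, where $A_l^j(t)$ is i.i.d.\ over time with mean $\lambda_l^j=\pi^jc_l^j\lambda_l/\overline{c}_l$.
\item[(2)] When $S(t)=j$, link $l$ has weight $c_l^jq_l^j(t)$. GFS selects a heaviest link, discards it and the links that conflict with it, and continues until no link is left. Ties are broken arbitrarily.
\end{itemize}
Let $r_l(t)=c_l^{S(t)}$ if $l$ is selected in slot $t$, and $r_l(t)=0$ otherwise. The queues evolve as
\begin{align*}
q_l^j(t+1)&=\big(q_l^j(t)-r_l(t)\mathbf{1}_{\{S(t)=j\}}\big)^++A_l^j(t),\\
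q_l(t+1)&=\big(q_l(t)-r_l(t)\big)^++A_l(t).
\end{align*}

\subsection{Performance Analysis of GFS}

Let $\hat{\mathcal{G}}$ be the static network with the same conflicts as $\mathcal{G}$ and with link rates $\overline{c}_l$. As in \cite{SK}, its stability region $\hat{\Lambda}$ is the interior of the set of supportable rates. That is, $\hat{\Lambda}$ consists of the nonnegative vectors $\vec{\lambda}$ for which some $\vec{\mu}\in Co(\mathcal{M}_{\mathcal{E}})$ satisfies $\lambda_l<\overline{c}_l\mu_l$ for all $l$.

\begin{defn}[\cite{JLS}]\label{def:lpf}
The LPF $\sigma^*$ is the supremum of the numbers $\sigma$ with the following property: for every nonempty $L\subseteq\mathcal{E}$ and all $\vec{\mu},\vec{\nu}\in Co(\mathcal{M}_L)$, some $l\in L$ has $\nu_l\geq\sigma\mu_l$.\footnote{In vector notation, $\sigma\vec{\mu}\nsucc\vec{\nu}$. The sign is printed in reverse in \cite[Definition 1]{SK}, but the proof there uses the standard direction given here. Multiplying coordinate $l$ by $\overline{c}_l$ does not affect the condition, so rate vectors and indicator vectors give the same LPF.}
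\end{defn}

Since $L$ is finite, $\sigma^*$ itself has this property. Taking $L$ to be a single link gives $\sigma^*\leq1$. Also $\sigma^*\geq1/n$, because $\vec{\nu}$ always has an entry of at least $1/n$.

\begin{theorem}[Sridharan and Koksal \cite{SK}]\label{th1}
In the model of Section II, the network $\mathcal{G}$ is stable under GFS whenever $\vec{\lambda}\in\sigma^*\hat{\Lambda}$.
\end{theorem}

We bound the virtual queues one channel state at a time, and turn to the real queues at the end. Lemmas~\ref{lem:pool} and~\ref{lem:gap} are deterministic, and probability enters through Lemma~\ref{lem:lln}.

\begin{IEEEproof}
Fix a state $j$ and write
\begin{gather*}
c_l=c_l^j,\qquad K=\max_l\,(c_l)^2,\\
w_l(t)=c_lq_l^j(t),\qquad W(t)=\max_lw_l(t).
\end{gather*}
A virtual queue with $c_l=0$ has no arrivals and stays constant. It therefore suffices to bound $W(t)$, and we may assume $K>0$.

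By hypothesis, some $\vec{\mu}\in Co(\mathcal{M}_{\mathcal{E}})$ satisfies $\lambda_l<\sigma^*\overline{c}_l\mu_l$ for all $l$. Hence $\lambda_l^j<\sigma^*\mu_lc_l\pi^j$ whenever $c_l>0$. Choose $\epsilon,\gamma>0$ so that all such links satisfy
\begin{equation}\label{eq:slack}
c_l\big[\sigma^*\mu_lc_l(\pi^j-\epsilon)-(\lambda_l^j+\epsilon)\big]>3\gamma.
\end{equation}

Extend each of the stationary sequences $S$ and $A_l^j$ to negative times; the queues remain defined only for $t\geq0$. The \emph{window} $[u-\tau,u)$ consists of the $\tau\geq1$ slots before time $u$. Call it \emph{typical} if at least $(\pi^j-\epsilon)\tau$ of its slots are in state $j$ and, for every $l$, the arrivals $A_l^j$ in it total at most $(\lambda_l^j+\epsilon)\tau$.

By \eqref{eq:slack}, $c_l(\lambda_l^j+\epsilon)\leq K$. So during a typical window a weight gains at most $K\tau$ from arrivals, and it loses at most $K\tau$ from service. Thus, for every link $l$,
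\begin{equation}\label{eq:move}
|w_l(v)-w_l(u)|\leq K\tau\quad\text{for }(u-\tau)^+\leq v\leq u.
\end{equation}

\begin{lem}\label{lem:pool}
Let $[u-\tau,u)$ be typical, with $\tau\leq u$. Let $L\neq\emptyset$ and $h\geq K$. Suppose that, throughout the window, the links in $L$ have weight at least $h$ and all other links have weight less than $h$. Then some $l\in L$ has $w_l(u-\tau)>w_l(u)+3\gamma\tau$.
\end{lem}
\begin{proof}
Let $N$ slots of the window be in state $j$. In each of them, GFS exhausts $L$ before selecting any other link, so its selection within $L$ belongs to $\mathcal{M}_L$. Hence there is $\vec{\nu}\in Co(\mathcal{M}_L)$ such that each $l\in L$ is selected in exactly $N\nu_l$ of these slots.

The part of any schedule that lies in $L$ extends to a maximal schedule within $L$. So the restriction of $\vec{\mu}$ to $L$ is dominated by a vector in $Co(\mathcal{M}_L)$, and Definition~\ref{def:lpf} gives $l\in L$ with $\nu_l\geq\sigma^*\mu_l$. As $w_l\geq K$ throughout the window, we have $c_l>0$ and $q_l^j\geq c_l$. Each selection in state $j$ therefore removes exactly $c_l$ packets, and
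\[
w_l(u-\tau)-w_l(u)\geq c_l\big[c_lN\nu_l-(\lambda_l^j+\epsilon)\tau\big]>3\gamma\tau
\]
by \eqref{eq:slack} and $N\geq(\pi^j-\epsilon)\tau$.
\end{proof}

The next lemma is the main step. Put
\[
b=\lceil1+2K/\gamma\rceil,\qquad C=\gamma b^n,
\]
so that $b\gamma\geq\gamma+2K$. Call a time $u\geq0$ a \emph{peak} if
\[
W(u-\tau)\leq W(u)+2\gamma\tau\quad\text{for all }1\leq\tau\leq u.
\]

\begin{lem}\label{lem:gap}
Let $u$ be a peak, and let $m\geq1$ be an integer such that $[u-\tau,u)$ is typical for all $\tau\geq m$. Then
\[
W(u)\leq(W(0)-\gamma u)^++Cm.
\]
\end{lem}
\begin{proof}
Consider the $n$ disjoint bands
\[
\big[W(u)-b\gamma\tau,\ W(u)-\gamma\tau\big),\quad\tau=m,bm,\ldots,b^{n-1}m.
\]
The largest of the $n$ weights $w_l(u)$ lies in none of them, so some band contains no weight. Fix its $\tau$, and note that $b\gamma\tau\leq Cm$.

If $\tau>u$, then \eqref{eq:move} with $v=0$ gives
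\[
W(u)\leq W(0)+K\tau\leq W(0)-\gamma u+(K+\gamma)\tau,
\]
and the claim follows because $(K+\gamma)\tau\leq Cm$.

Now let $\tau\leq u$, and suppose that $W(u)>Cm$. Let $L\neq\emptyset$ be the set of links above the empty band at time $u$, and let $h=W(u)-(\gamma+K)\tau$. Then $h\geq K\tau\geq K$. By \eqref{eq:move}, throughout $[u-\tau,u)$ the links in $L$ have weight at least $h$, while the others have weight less than $W(u)-b\gamma\tau+K\tau\leq h$. Lemma~\ref{lem:pool} gives $l\in L$ with
\[
w_l(u-\tau)>w_l(u)+3\gamma\tau\geq W(u)+2\gamma\tau.
\]
This is impossible, since $u$ is a peak.
\end{proof}

It remains to see that long windows are typical.

\begin{lem}\label{lem:lln}
For each $\delta>0$ there is a tight family of random variables $B(t)\geq0$, $t\geq0$, such that $[u-\tau,u)$ is typical whenever $u\leq t$ and $\tau\geq B(t)+\delta(t-u)$.
\end{lem}
\begin{proof}
Let $Y(v)$ range over the $n+1$ sequences $\pi^j-\mathbf{1}_{\{S(v)=j\}}$ and $A_l^j(v)-\lambda_l^j$, $l\in\mathcal{E}$. Each is stationary and ergodic with mean zero. A window of length $\tau$ is typical when each $Y$ sums to at most $\epsilon\tau$ over it. Put $\eta=\epsilon/(1+2/\delta)$ and
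\[
D_Y(t)=\sup_{k\geq0}\bigg(\Big|\sum_{v=t-k}^{t-1}Y(v)\Big|-\eta k\bigg).
\]
By the ergodic theorem the sum is almost surely $o(k)$, so $D_Y(t)$ is almost surely finite. Its distribution does not depend on $t$. Hence $B(t)=(\delta/\eta)\max_YD_Y(t)$ is tight, by the union bound.

The sum of $Y$ over $[u-\tau,u)$ is the difference of the sums above for $k=t-u+\tau$ and $k=t-u$. If $\tau\geq B(t)+\delta(t-u)$, it is therefore at most
\[
2D_Y(t)+2\eta(t-u)+\eta\tau\leq(2\eta/\delta)\tau+\eta\tau=\epsilon\tau.\qedhere
\]
\end{proof}

Take $\delta=\gamma/C$ in Lemma~\ref{lem:lln}. Given $t$, let $u$ maximize $W(u)+2\gamma u$ over $0\leq u\leq t$. Then $u$ is a peak, and Lemma~\ref{lem:gap} applies with $m=\lfloor B(t)+\delta(t-u)\rfloor+1$. We obtain
\begin{align}
W(t)&\leq W(u)-2\gamma(t-u)\nonumber\\
&\leq(W(0)-\gamma u)^+-\gamma(t-u)+C(B(t)+1)\nonumber\\
&\leq(W(0)-\gamma t)^++C(B(t)+1).\label{eq:main}
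\end{align}
Since $B(t)$ is tight and $j$ was arbitrary, all virtual queue lengths are tight.

Finally, $q_l(t)\leq q_l(0)+\sum_iq_l^i(t)$ for all $t$, by induction. Indeed, if this holds at time $t$ and $S(t)=j$, then
\[
(q_l(t)-r_l(t))^+\leq q_l(0)+\sum_{i\neq j}q_l^i(t)+(q_l^j(t)-r_l(t))^+,
\]
and adding $A_l(t)=\sum_iA_l^i(t)$ gives it at time $t+1$. So the real queue lengths are tight as well.
\end{IEEEproof}

\section{Other Notions of Stability}\label{sec:other}

In this section we read off the other usual forms of stability. Part (a) below is positive recurrence, in the form used in \cite{Tass} for chains that may be reducible. Part (b) is the drift condition that Dai \cite{Dai} extracts from a stable fluid model in order to prove positive Harris recurrence. It does not require integer queue lengths.

Let $V(t)=\max_{l,j}c_l^jq_l^j(t)$, and take $\gamma$ small enough that \eqref{eq:slack} holds in every channel state.

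\begin{cor*}
Under the hypotheses of Theorem~\ref{th1}, the following hold.
\begin{itemize}
\item[(a)] Suppose that the queue lengths are integers and, together with $S(t)$, form a time-homogeneous Markov chain $X(t)$. Then, from every initial state, $X(t)$ almost surely enters a positive recurrent class. In particular, it is positive recurrent if it is irreducible.
\item[(b)] With $T=\lceil V(0)/\gamma\rceil$, we have $\mathbb{E}[V(T)\mid S(0)=i]=o(V(0))$ as $V(0)\to\infty$, for each $i$.
\item[(c)] If the channel states are i.i.d.\ and the arrivals have finite variance, then $\sup_t\mathbb{E}[q_l(t)]<\infty$ for every $l$.
\end{itemize}
\end{cor*}
\begin{proof}
Conditioning on $S(0)=i$ multiplies probabilities and nonnegative expectations by at most $1/\pi^i$. So tightness holds for each initial channel state, and in (b) it suffices to bound $\mathbb{E}[V(T)]$.

(a) Given $\theta>0$, tightness provides a finite set that contains $X(t)$ with probability at least $1-\theta$, for every $t$. Any state $y$ that is not positive recurrent has $\Pr(X(t)=y)\to0$. So the probability that $X(t)$ is a positive recurrent state tends to one.

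(b) By \eqref{eq:main}, $V(T)$ is bounded by a tight family that does not involve the initial queue lengths. Hence $V(T)/T\to0$ in probability. Moreover,
\[
\frac{V(T)}{T}\leq\gamma+\frac{\max_{l,j}c_l^j}{T}\sum_{l}\sum_{v=0}^{T-1}A_l(v),
\]
and averages of integrable i.i.d.\ variables are uniformly integrable. Thus $\mathbb{E}[V(T)]/T\to0$.

(c) A random walk whose i.i.d.\ steps have negative mean and finite variance has an integrable supremum \cite{KW}. Each $D_Y(t)$ is the larger of two such suprema, so $\sup_t\mathbb{E}[B(t)]<\infty$. Now use \eqref{eq:main} and the comparison of real and virtual queues.
\end{proof}

\section{Conclusion}

We have proved the LPF guarantee for GFS without fluid limits, for i.i.d.\ arrivals with finite mean and a finite-state stationary ergodic channel. The proof rests on a gap among the weights at a single peak time, and it yields the sample path bound \eqref{eq:main}. The constant $C$ is exponential in the number of links, so the bound is not a practical delay estimate. Our argument does not address the conjecture of \cite{SK} that GMS performs at least as well as GFS under fading.

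\begin{thebibliography}{11}
\bibitem{Tass} L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~12, pp.~1936--1948, 1992.
\bibitem{Sharma} G.~Sharma, R.~R. Mazumdar, and N.~B. Shroff, ``On the complexity of scheduling in wireless networks,'' in \emph{Proc. ACM MobiCom}, 2006.
\bibitem{DW} A.~Dimakis and J.~Walrand, ``Sufficient conditions for stability of longest-queue-first scheduling: Second-order properties using fluid limits,'' \emph{Adv. Appl. Probab.}, vol.~38, no.~2, pp.~505--521, 2006.
\bibitem{JLS} C.~Joo, X.~Lin, and N.~B. Shroff, ``Greedy maximal matching: Performance limits for arbitrary network graphs under the node-exclusive interference model,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~12, pp.~2734--2744, 2009.
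\bibitem{SK} A.~Sridharan and C.~E. Koksal, ``A greedy link scheduler for wireless networks with fading channels,'' arXiv:1203.2024, 2012.
\bibitem{Dai} J.~G. Dai, ``On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models,'' \emph{Ann. Appl. Probab.}, vol.~5, no.~1, pp.~49--77, 1995.
\bibitem{LBX} B.~Li, C.~Boyaci, and Y.~Xia, ``Performance guarantee under longest-queue-first schedule in wireless networks,'' arXiv:1107.3199, 2011.
\bibitem{RSS} A.~A. Reddy, S.~Sanghavi, and S.~Shakkottai, ``On the effect of channel fading on greedy scheduling,'' arXiv:1203.1997, 2012.
\bibitem{SSM} T.~Stahlbuhk, B.~Shrader, and E.~Modiano, ``Throughput maximization in uncooperative spectrum sharing networks,'' arXiv:2008.01528, 2020.
\bibitem{Loynes} R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58, no.~3, pp.~497--520, 1962.
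\bibitem{KW} J.~Kiefer and J.~Wolfowitz, ``On the characteristics of the general queueing process, with applications to random walk,'' \emph{Ann. Math. Statist.}, vol.~27, no.~1, pp.~147--161, 1956.
\end{thebibliography}
\end{document}
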